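\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\proofstep}[1]{\par\addvspace{\medskipamount}\noindent\textit{#1.}\enspace\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OS}{\Omega_{\mathrm S}}
\newcommand{\FP}{F_{\mathrm{PS}}}
\newcommand{\JW}{J_{\mathrm W}}
\newcommand{\JP}{J_{\mathrm P}}
\newcommand{\JE}{J_{\mathrm E}}
\newcommand{\Jd}{J_{\mathrm{drag}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Sharp power bounds and symmetry breaking\\ for slip-driven microswimmers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how little power a slip-driven microswimmer of volume $V$ and surface area $A$ needs in order to translate at speed $U$ in a fluid of viscosity $\mu$. For bodies of arbitrary shape and topology, the power is at least $c\mu U^2V^4/A^{11/2}$. This isoperimetric inequality is sharp up to the constant: at fixed volume, the least power is of order $\nu^{11/3}$ as the reduced volume $\nu$ tends to zero. This order is attained by smooth bodies of spherical topology with hollow fins. For axisymmetric bodies of spherical topology, the least power is of the larger order $\nu^{8/3}$. There we obtain the exact constant and prove that asymptotically optimal shapes converge, after rescaling, to the cusped spindle of radius $1+\cos z$. Imposing axisymmetry therefore raises the least power by an unbounded factor, of order $1/\nu$.
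\end{abstract}

\noindent\textbf{Key words.} Low-Re locomotion, shape optimization, isoperimetric inequality, symmetry breaking, Nash inequality

\smallskip
\noindent\textbf{AMS subject classifications.} 49Q10, 76D07, 76Z10

\section{Introduction}

Ciliated cells and phoretic particles are commonly modeled as bodies of fixed shape that propel themselves by a tangential slip velocity \cite{Lighthill,Blake}. The power that such a body dissipates in the fluid is very sensitive to its shape, and a slender swimmer can advance almost for free. Slenderness requires surface area, however. A basic design question is thus how much power a given amount of area can save, and which shapes realize the saving.

For a fixed shape, the problem is well understood. Stone and Samuel \cite{StoneSamuel} bounded the efficiency of spheres. Leshansky et al.\ \cite{Leshansky} analyzed treadmilling prolate spheroids. At fixed volume and speed, their solution dissipates a power of order $\nu^{8/3}\log(1/\nu)$, where $\nu$ is the reduced volume. Nasouri, Vilfan and Golestanian \cite{Nasouri} expressed the least power of any given body through its no-slip and perfect-slip drag coefficients. Algorithms for the optimal slip are available for axisymmetric bodies \cite{Guo} and, more recently, for general ones \cite{Das,Bonnet}.

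Optimization of the shape has mostly been numerical. Vilfan \cite{Vilfan} treated a model with dissipation inside the ciliary layer. Guo et al.\ \cite{Guo} compared the least power of several axisymmetric families as a function of $\nu$, and asked whether prolate spheroids are always best. Liu et al.\ \cite{Liu}, whose work is our starting point, optimized slip and axisymmetric shape together for $0.6\le\nu\le1$. They found pointed bodies that clearly outperform spheroids. These computations give upper bounds on the least power. We are not aware of an earlier lower bound, in terms of volume and area, that holds for all shapes.

The contributions of this work are three-fold. First, we prove such a bound for translating swimmers, with no assumption of symmetry, convexity or topology. Second, we show that its order is optimal. The bodies that attain it carry fins through which the fluid is ducted, and they outperform all bodies of the class considered in \cite{Guo,Liu} by an unbounded factor. Third, we solve the problem within that class as $\nu\to0$, including the constant and the limit shape.

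Several ideas come from earlier work. The passage to perfect-slip drag is that of \cite{Nasouri}. Bucur et al.\ \cite{Bucur} viewed a slip flow as a field of bounded deformation that jumps across the obstacle, in order to prove existence of optimal obstacles under Navier conditions. We adopt their viewpoint, and combine a Korn inequality of Cagnetti, Chambolle and Scardia \cite{CCS} with a truncation of the fluid speed. The axisymmetric constant comes from the sharp one-dimensional Nash inequality \cite{Nagy,CarlenLoss}.

Section~\ref{sc:formulation} sets up the flow problem. The optimization problems and the theorems are stated in Section~\ref{sc:optimization}, and the proofs follow in Section~\ref{sc:proofs}. Section~\ref{sc:discussion} compares the results with the computations of \cite{Liu}, and Section~\ref{sc:conclusions} lists what remains open. Two technical lemmas are proved in the appendix.

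\section{Forward problem formulation}\label{sc:formulation}

\subsection{Geometry and notation}

A \emph{body} is a bounded open set $\OS\subset\R^3$ with smooth boundary $\Gamma$ and connected exterior $\Omega=\R^3\setminus\overline{\OS}$. Its volume, area, equivalent radius and reduced volume are
\[
V=|\OS|,\qquad A=|\Gamma|,\qquad r=(3V/4\pi)^{1/3},\qquad \nu=6\sqrt\pi\,V/A^{3/2}\in(0,1].
\]
We use Cartesian coordinates $(x,y,z)$, set $\rho=(x^2+y^2)^{1/2}$, and write $n$ for a unit normal to $\Gamma$. A body is \emph{mirror-symmetric} if it is invariant under both $x\mapsto-x$ and $y\mapsto-y$. As in \cite{Guo,Liu}, it is \emph{axisymmetric} if $\Gamma$ is obtained by rotating about the $z$-axis a simple arc $\gamma$ whose two ends lie on that axis. The arc need not be a graph. The letters $c,C$ denote positive universal constants unless stated otherwise.

\subsection{PDE of forward problem and perfect-slip drag}

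Let $\mathcal V$ be the space of divergence-free fields $u\in L^6(\Omega)$ with $\nabla u\in L^2(\Omega)$. By Korn's inequality, it is a Hilbert space for the product
\[
a(u,u')=2\mu\int_\Omega D[u]:D[u'],\qquad D[u]=\tfrac12(\nabla u+\nabla u^{\mathrm T}).
\]
We refer to \cite{Galdi} for standard facts on exterior Stokes flows. A \emph{swimmer} is a body together with a tangential slip $u^{\mathrm S}\in H^{1/2}(\Gamma)$ and a speed $U\ne0$ such that the solution $u\in\mathcal V$ of
\begin{equation}\label{eq:forward}
-\mu\nabla^2u+\nabla p=0,\quad \dv u=0\quad\text{in }\Omega,\qquad u=Ue_z+u^{\mathrm S}\quad\text{on }\Gamma
\end{equation}
exerts no net force or torque on the body. A swimmer thus translates without rotating. Its power loss is $\JW=a(u,u)$.

Let $\hat u$ be the Stokes flow equal to $e_z$ on $\Gamma$, so that $F_0=a(\hat u,\hat u)$ is the towing drag. We call $u\in\mathcal V$ \emph{admissible} if $v=e_z+u$ is tangent to $\Gamma$. The perfect-slip drag is
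\begin{equation}\label{eq:FPS}
\FP=\inf\{a(u,u):\ u\text{ admissible}\}.
\end{equation}
The next lemma contains the case of the minimum dissipation theorem of \cite{Nasouri} that we need.

\begin{lemma}\label{lem:PS}
\emph{(a)} Every swimmer satisfies $\JW\ge\FP U^2$.

\emph{(b)} The infimum \eqref{eq:FPS} may be restricted to fields that are smooth on $\overline\Omega$ and have bounded support. For an axisymmetric body they may also be taken axisymmetric.

\emph{(c)} One has $F_0\ge c\mu V^{1/3}$. A mirror-symmetric body with $\FP<F_0$ carries a slip that makes it a swimmer with $\JW/U^2=\FP/(1-\FP/F_0)$.
\end{lemma}

\begin{proof}
(a) If $u$ solves \eqref{eq:forward}, then $-u/U$ is admissible.

(b) Approximate the trace of $e_z+u$ in $H^{1/2}(\Gamma)$ by smooth tangential fields, and replace $u$ by the corresponding Stokes flows, which minimize $a$ for their traces. These flows are smooth, with $u=O(|x|^{-1})$ and $\nabla u=O(|x|^{-2})$ at infinity. Their flux through large spheres vanishes because $\int_\Gamma e_z\cdot n=0$. They can therefore be cut off in a large annulus, with Bogovskii's correction of the divergence, at an arbitrarily small cost. Averaging over rotations does not increase $a(u,u)$.

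(c) Extend $\hat u$ by $e_z$ in $\OS$. Sobolev's inequality gives $F_0=\mu\int_{\R^3}|\nabla\hat u|^2\ge c\mu V^{1/3}$. Let $u$ be the minimizer in \eqref{eq:FPS}. It is a Stokes flow, and it is mirror-symmetric by uniqueness. Since $u+\hat u$ is tangent to $\Gamma$, we have $a(u,u+\hat u)=0$. With $t=\FP/F_0$, the flow $u+t\hat u$ thus has axial force $a(u+t\hat u,\hat u)=0$. The other force components and the torque vanish by symmetry. This flow solves \eqref{eq:forward} with $U=t-1$ and dissipates $\FP(1-t)$.
\end{proof}

\section{Optimization problems and main results}\label{sc:optimization}

\subsection{Optimization problems}

We compare swimmers of equal volume and speed through the size-independent ratio
\[
\JP=\frac{\JW}{6\pi\mu rU^2}.
\]
Up to a factor $2$, this is the quantity plotted against $\nu$ in \cite{Guo}. The objective of \cite{Liu} is Lighthill's efficiency $\JE=F_0U^2/\JW$. The two are related by $\JP=\Jd/\JE$, where $\Jd=F_0/(6\pi\mu r)$ lies between $0.95$ and $1.07$ for all the shapes tabulated there. Unlike $\JE$, the ratio $\JP$ gives a body no credit for being hard to tow. We study
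\begin{align*}
\mathcal P(\nu)&=\inf\{\JP:\ \text{swimmers of reduced volume }\nu\},\\
\mathcal P_{\mathrm{ax}}(\nu)&=\inf\{\JP:\ \text{swimmers with an axisymmetric body of reduced volume }\nu\}.
\end{align*}

\subsection{Arbitrary shapes}

\begin{theorem}\label{thm:lower}
Every body satisfies $\FP\ge c\mu V^4/A^{11/2}$. Hence every swimmer satisfies
\[
\JW\ \ge\ c\,\mu U^2\,\frac{V^4}{A^{11/2}},
\]
and $\mathcal P(\nu)\ge c\,\nu^{11/3}$ for all $\nu\in(0,1]$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every sufficiently small $\nu>0$ there is a swimmer of reduced volume $\nu$, whose body is mirror-symmetric and diffeomorphic to a ball, with $\JP\le C\nu^{11/3}$.
\end{theorem}

\subsection{Axisymmetric shapes}

\begin{theorem}\label{thm:axi}
Let $K=128\pi^2/2187$.

\emph{(a)} As $\nu\to0$,
\[
(1-C\nu^{1/3})K\nu^{8/3}\le\mathcal P_{\mathrm{ax}}(\nu)\le(1+o(1))K\nu^{8/3}.
\]

\emph{(b)} Consider a sequence of swimmers with axisymmetric bodies such that $\nu\to0$ and $\JP/\mathcal P_{\mathrm{ax}}(\nu)\to1$. Measure $\rho$ in units of $4V/(3A)$ and $z$ in units of $3A^2/(16\pi^2V)$. After axial translations, the bodies converge to the spindle
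\[
\{\rho<1+\cos z,\ |z|<\pi\},
\]
in the sense that the volume of the symmetric difference tends to zero.
\end{theorem}

Together, the three theorems give
\[
\frac c\nu\le\frac{\mathcal P_{\mathrm{ax}}(\nu)}{\mathcal P(\nu)}\le\frac C\nu\qquad\text{for small }\nu .
\]

\section{Proofs of the main results}\label{sc:proofs}

From now on $\mu=1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $u$ be admissible, smooth and of bounded support. Set $\E=a(u,u)$ and $v=e_z+u$. We extend these fields by $u=-e_z$ and $v=0$ in $\OS$. The difficulty is that $\Omega$ may contain narrow channels, in which $D[u]$ gives no uniform control of $\nabla u$. The proof has four steps.

\proofstep{1. A comparison field}
We use the following case of \cite[Theorem~4.1]{CCS}. The space $GSBD^2$ contains our piecewise smooth field $u$, whose jump set lies in $\Gamma$. Here $D[u]$ denotes the strain away from the jumps.

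\begin{lemma}[Cagnetti, Chambolle and Scardia]\label{lem:CCS}
Let $\mathcal B\subset\R^3$ be a ball and let $u\in GSBD^2(\mathcal B)$ have jump set $J_u$. There are a set $\omega\subset\mathcal B$, of perimeter at most $C\mathcal H^2(J_u)$ in $\R^3$, and a field $w\in H^1(\mathcal B)$ such that $w=u$ a.e.\ in $\mathcal B\setminus\omega$ and $\|D[w]\|_2\le C\|D[u]\|_2$. The constant does not depend on the ball.
\end{lemma}

By the isoperimetric inequality, $|\omega|\le CA^{3/2}$. Take the radius $\varrho$ of $\mathcal B$ so large that $|\omega|\le|\mathcal B|/4$ and that $u$ is supported in the concentric ball of radius $\varrho/2$. Then $w$ vanishes on more than half of $\mathcal B$. The Korn and Poincar\'e inequalities give $\|\nabla w\|_2+\varrho^{-1}\|w\|_2\le C\E^{1/2}$.

Multiply $w$ by a cutoff equal to $1$ on the smaller ball, and add $\OS$ to $\omega$. We obtain $w\in H^1(\R^3)$ and a bounded set $\omega\supset\OS$ of perimeter at most $CA$, with
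\begin{equation}\label{eq:w}
w=u\ \text{ off }\omega,\qquad\|\nabla w\|_2\le C\E^{1/2},\qquad|\omega|\le CA^{3/2},\qquad|\omega(z)|\le CA\ \text{ for a.e. }z.
\end{equation}
Here $\omega(z)$ is the cross-section at height $z$, whose area is at most the perimeter of $\omega$.

\proofstep{2. Truncation of the speed}
Set
\[
m=1+|w|,\qquad\theta=\frac{m}{\max(m,|v|)},\qquad\bar v=\theta v.
\]
Then $|\bar v|\le m$ everywhere. Off $\omega$ we have $|v|=|e_z+w|\le m$, so $\bar v=v$ there. The function $\theta$ belongs to $H^1_{\rm loc}(\overline\Omega)$, and $v$ is divergence-free and tangent to $\Gamma$. Hence $\dv\bar v=1_\Omega\,v\cdot\nabla\theta$ as distributions on $\R^3$.

This function vanishes a.e.\ on $\{|v|\le m\}$. On $\{|v|>m\}$, put $\tau=v/|v|$. The identity $v\cdot\nabla|v|=|v|\,\tau\cdot D[u]\tau$ gives
\[
\dv\bar v=\tau\cdot\nabla m-\frac m{|v|}\,\tau\cdot D[u]\tau .
\]
Only the symmetric part of $\nabla u$ appears, and we conclude that
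\begin{equation}\label{eq:divbar}
|\dv\bar v|\le\big(|\nabla w|+|D[u]|\big)1_\omega .
\end{equation}

\proofstep{3. Flux through a cross-section}
The field $j=e_z+w-\bar v$ vanishes off $\omega$. So does $\dv w$, because $\nabla w=\nabla u$ a.e.\ on $\Omega\cap\{w=u\}$. By \eqref{eq:w} and \eqref{eq:divbar}, for a.e.\ $z$,
\[
\int_{\R^2}j_z(x,y,z)\,dx\,dy\le\|\dv j\|_{L^1(\R^3)}\le C|\omega|^{1/2}\E^{1/2}\le CA^{3/4}\E^{1/2}.
\]
On the other hand, $\bar v=0$ in $\OS$ and $\bar v_z\le1+|w|$ elsewhere. Therefore
\[
j_z\ge1_{\OS}-2|w|1_\omega .
\]
We have $\|w(\cdot,\cdot,z)\|_{L^4(\R^2)}^4\le4\|w\|_6^3\|\nabla w\|_2\le C\E^2$. H\"older's inequality then gives $\int_{\omega(z)}|w|\le CA^{3/4}\E^{1/2}$. The area $S(z)$ of the cross-section of the body thus satisfies
\begin{equation}\label{eq:section}
S(z)\le CA^{3/4}\E^{1/2}\qquad\text{for a.e. }z.
\end{equation}

\proofstep{4. End of proof}
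The planar isoperimetric inequality and the coarea formula give $\int\sqrt{4\pi S}\,dz\le A$. Hence
\[
V=\int S\,dz\le\|S\|_\infty^{1/2}\int S^{1/2}dz\le CA^{11/8}\E^{1/4}.
\]
The theorem follows from Lemma~\ref{lem:PS}(a,b), since $V^4/A^{11/2}$ is a constant multiple of $r\nu^{11/3}$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For a large integer $N$, we build a trunk of width of order $1$ and length of order $N^2$, with two fins at each end. A fin has length and span of order $N$, and it encloses a wedge of fluid of slope of order $1/N$. As this fluid flows through the fin, it is carried a unit distance toward the thin edge of the wedge. This makes room for the trunk, while the faces of the wedge displace the outer fluid by only $O(1/N)$. We first work with walls of zero thickness.

\proofstep{1. Geometry}
Fix a smooth function $\sigma$ with $\sigma=1$ on $(-\infty,0]$, $0<\sigma\le1$ on $(0,1)$, and $\sigma=0$ on $[1,\infty)$. Let $0<\delta<1$ and $L=N^2+N$. Set
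\[
s(z)=\sigma\Big(\frac{|z|-N^2}N\Big),\qquad h(\xi)=\frac1N+\sigma\Big(\frac\xi N\Big),\qquad\lambda(\xi)=\sigma\Big(\frac\xi N-1\Big).
\]
The derivatives of order $k$ of these functions are $O(N^{-k})$. For $x\ge0$, define a label $\xi=\xi(x,z)$ and a half-thickness $T$ by
\[
x=\delta+\xi+s(z)\lambda(\xi),\qquad T(x,z)=\frac{h(\xi)}{1+s(z)\lambda'(\xi)}.
\]
For $\xi\le N$ this reads $T=h(x-\delta-s(z))$. For $\xi\ge N$ it reads $T=N^{-1}(1+s\lambda')^{-1}$. Since $T=h(0)$ near $x=0$, its even extension in $x$ is smooth. We have $\partial_x\xi=O(1)$, $\partial_z\xi=O(N^{-1})$ and $\nabla^2\xi=O(N^{-2})$. With $g=\partial_zT$, the two expressions give
\begin{equation}\label{eq:T}
|\nabla T|\le CN^{-1},\qquad|\nabla^2T|\le CN^{-2},\qquad|g|\le CN^{-2},\qquad|\nabla g|\le CN^{-3}.
\end{equation}
Moreover, $g$ vanishes unless $0<\xi<2N$ and $N^2<|z|<L$. Its support has area at most $CN^2$.

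We describe sets and fields in the quadrant $x,y\ge0$ and extend them by the two reflections. The \emph{trunk} is the set $\{\xi<0,\ y<T,\ |z|<L\}$. The \emph{ducts} are the sets
\[
\{\xi\in I,\ y<T,\ N^2<|z|<L\},
\]
where $I=(k,k+1)$ with $0\le k<N$ for the \emph{narrow} ducts, and $I=(N,2N)$ for the \emph{flat} ducts. Let $\Sigma$ be the union of the closed roofs ($y=T$) and side walls ($\xi$ constant) of the trunk and the ducts. Their ends are left open. The area of $\Sigma$ is at most $CN^2$.

We now define a divergence-free field $v$ tangent to both sides of $\Sigma$.

\proofstep{2. Flow in the ducts}
In a narrow duct, let $\eta=\xi-\xi_k$, where the constant $\xi_k$ is chosen so that $\int_k^{k+1}\eta h\,d\xi=0$. Let $\alpha=h^{-1}\int_k^\xi\eta h$. In the coordinates $(\xi,y,z)$, the field
\[
\big(\alpha s''',\ y\alpha(h'/h)s''',\ 1-\eta s''\big)
\]
is divergence-free, because $(\alpha h)'=\eta h$. It is tangent to the side walls, where $\alpha=0$, and to the roof $y=h(\xi)$. We take for $v$ its image under the volume-preserving shear $x=\delta+\xi+s(z)$:
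\[
v=\big(s'(1-\eta s'')+\alpha s''',\ \ y\alpha(h'/h)s''',\ \ 1-\eta s''\big).
\]
Since $h\ge1/N$, the functions $h'/h$ and $h''/h$ are bounded uniformly in $N$. So are $\eta$, $\alpha$ and $\alpha'$. Every entry of $\nabla v$ is therefore $O(N^{-3})$, except for
\[
\partial_zv_x=s''+O(N^{-3}),\qquad\partial_xv_z=-s''.
\]
These two terms cancel in $D[v]$, as in the bending of an Euler--Bernoulli beam. The narrow ducts have total volume $O(N^2)$, so they dissipate $O(N^{-4})$.

In a flat duct we take
\[
v=\Big(s'\lambda,\ -\frac{ys'\lambda'}{1+s\lambda'},\ 1\Big).
\]
This field is divergence-free. It conserves $\xi$ and $y(1+s\lambda')$, so it is tangent to the walls. Here $|\nabla v|\le CN^{-2}$ and the volume is $O(N)$. The flat ducts dissipate $O(N^{-3})$.

\proofstep{3. Flow in the trunk}
The trunk has half-width $b(z)=\delta+s(z)$ and carries a flux of order $\delta$. We take
\[
v=(-\partial_z\psi,0,\partial_x\psi),\qquad\psi=\delta\,G(x/b(z),z).
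\]
Here $G(t,z)$ is smooth, odd in $t$ and independent of $\delta$. We require $G(1,z)=1$, $G(t,z)=t$ for $|z|\ge N^2$, and $G=0$ for $|t|\le1/2$, $|z|\le N^2/2$. Then $v$ is tangent to the walls and vanishes in the box
\[
Q=\{|x|<1/2,\ |y|<h(0),\ |z|<N^2/2\}.
\]
For fixed $N$, the dissipation in $|z|<N^2$ is $O(\delta^2)$. For $N^2<|z|<L$ we have $|\nabla v|\le C\delta(|s'|b^{-2}+b^{-1})$. Also $s'^2\le Cs\le Cb$, because $s\ge0$ and $s''$ is bounded. The dissipation there is thus at most
\[
C\int_{N^2}^L\frac{\delta^2}{(\delta+s)^2}\,dz,
\]
which tends to zero with $\delta$ by dominated convergence. We fix $\delta$ so that the trunk dissipates at most $N^{-3}$.

\proofstep{4. Outer flow}
Let $B$ be the Stokes flow in the half-space $y>0$ with boundary value $ge_y$. In Fourier variables $k$ dual to $(x,z)$, it is given by
\[
(\widehat B_x,\widehat B_z)=-ik\,ye^{-|k|y}\,\widehat g,\qquad\widehat B_y=(1+|k|y)e^{-|k|y}\,\widehat g .
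\]
It is divergence-free and smooth up to the boundary. By Plancherel's identity and \eqref{eq:T},
\begin{align*}
\|\nabla B\|_2^2&\le C\int|k||\widehat g|^2\le C\|g\|_2\|\nabla g\|_2\le CN^{-3},\\
\|B\|_2^2&\le C\int|k|^{-1}|\widehat g|^2\le C\big(N^{-1}\|g\|_1^2+N\|g\|_2^2\big)\le CN^{-1}.
\end{align*}
For $y>T$ we set
\[
v=e_z+B+(B_x\,\partial_xT+B_z\,\partial_zT)\,e_y,\qquad\text{with $B$ evaluated at }(x,y-T,z).
\]
Then $v-e_z$ is the image of $B$ under a volume-preserving shear, so $\dv v=0$. On the graph $y=T$ we have $v=e_z+ge_y$, which is tangent to the graph. The dissipation in this region is at most $C\|\nabla B\|_2^2+CN^{-4}\|B\|_2^2\le CN^{-3}$.

In the remaining part of $\{y<T\}$ we set $v=e_z$. The walls bordering this part are parallel to $e_z$. All our formulas give $v=e_z$ at the open ends of the trunk and the ducts, and on the part of the graph $y=T$ outside $\Sigma$. The normal component of $v$ vanishes on the two mirror planes. Hence $v$ is continuous and divergence-free off $\Sigma$, is tangent to both sides of $\Sigma$, and satisfies
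\begin{equation}\label{eq:thin}
\int_{\R^3\setminus\Sigma}|D[v]|^2\le CN^{-3}.
\end{equation}

\proofstep{5. End of proof}
Curves have zero capacity in $\R^3$, so the flow can be stopped near the edges of $\Sigma$ at an arbitrarily small cost. The walls can then be separated into panels, thickened, and tied to a solid core in $Q$. This gives the following lemma, proved in Appendix~\ref{apd}.

\begin{lemma}\label{lem:thick}
There is a mirror-symmetric body, diffeomorphic to a ball, with $V\ge N^2$ and $A\le CN^2$. It has a mirror-symmetric admissible field $u$ such that $a(u,u)\le CN^{-3}$ and $e_z+u$ vanishes near some point of $\Gamma$.
\end{lemma}

This body has reduced volume at least $c_1/N$, with $c_1$ universal. Where $e_z+u=0$, we can add small outward wrinkles to $\Gamma$, symmetrically, and $u$ remains admissible. This raises $A$ continuously and without bound, while $V$ stays bounded and at least $N^2$. Every reduced volume in $(0,c_1/N]$ is obtained in this way.

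Given a small $\nu$, take $N=\lfloor c_1/\nu\rfloor$. Then $\FP\le CN^{-3}$, while $r$ and $F_0$ are at least $cN^{2/3}$. Lemma~\ref{lem:PS}(c) yields a swimmer with $\JP\le CN^{-11/3}\le C\nu^{11/3}$.\qed

\subsection{Proof of Theorem~\ref{thm:axi}}

The sharp Nash inequality on the line \cite{Nagy,CarlenLoss} states that
\begin{equation}\label{eq:Nash}
\Big(\int f^2\Big)^3\le\frac{27}{16\pi^2}\int f'^2\,\Big(\int|f|\Big)^4,\qquad f\in H^1(\R)\cap L^1(\R).
\end{equation}
Equality holds exactly for multiples of translates and dilates of $f_*=(1+\cos z)1_{|z|<\pi}$. This function has $\int f_*'^2=\pi$, $\int f_*=2\pi$ and $\int f_*^2=3\pi$. We set $C_*=1024\pi^4/27$, so that
\begin{equation}\label{eq:const}
C_*V^3/A^4=6\pi r\,K\nu^{8/3}.
\end{equation}

Steps 1 to 4 prove the lower bound by extracting from the body a profile $f$ to which \eqref{eq:Nash} applies. Let $u$ be admissible, smooth, axisymmetric and of bounded support, and extend it by $-e_z$ in $\OS$. Put
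\[
\E=a(u,u)=4\pi\iint|D[u]|^2\rho\,d\rho\,dz,\qquad\eps=\nu^{1/3},\qquad\ell_0=\eps V/A.
\]
We may assume that $\eps$ is small and that $\E\le2C_*V^3/A^4$. The latter implies
\begin{equation}\label{eq:small}
\E\le C\eps^5\ell_0 .
\end{equation}

\proofstep{1. Three estimates for the stream function}
Let $\phi(\rho,z)$ be the locally Lipschitz function that vanishes on the axis and satisfies $\partial_\rho\phi=-2\rho u_z$ and $\partial_z\phi=2\rho u_\rho$. The tangency condition makes $\rho^2-\phi$ constant along $\gamma$. Since $\gamma$ reaches the axis, $\phi=\rho^2$ on $\gamma$. The azimuthal diagonal entry of $D[u]$ is $u_\rho/\rho$, so
\begin{equation}\label{eq:hoop}
\pi\iint(\partial_z\phi)^2\rho^{-3}\,d\rho\,dz\le\E .
\end{equation}

Let $R(z)=\max\{\rho:(\rho,z)\in\gamma\}$, with $R(z)=0$ if this set is empty. The function $R$ is upper semicontinuous, and
\[
\phi(R(z),z)=R(z)^2,\qquad V\le\pi\int R^2,\qquad2\pi\int R\le A.
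\]
Let $M(z)=\sup_{\rho>R(z)}|u_\rho|$. Integrating $\partial_\rho(u_\rho^2)$ from infinity gives
\[
M(z)^2\le\int_{R(z)}^\infty\big[(\partial_\rho u_\rho)^2+(u_\rho/\rho)^2\big]\rho\,d\rho .
\]
Hence
\begin{equation}\label{eq:M}
4\pi\int M^2\le\E,\qquad|\partial_z\phi|\le2\rho M(z)\quad\text{for }\rho>R(z).
\end{equation}

Finally, let $\hat R(z)=\max_{z'}(R(z')-|z-z'|)$ be the least $1$-Lipschitz majorant of $R$. The third estimate is proved in Appendix~\ref{apd}.

\begin{lemma}\label{lem:radial}
If $\hat R(z)\le\rho_1\le\rho_2$, then $|\phi(\rho_2,z)-\phi(\rho_1,z)|\le C\rho_2^{3/2}\E^{1/2}$.
\end{lemma}

By \eqref{eq:small}, the right-hand side is at most $C\eps^2\rho_2^2$ when $\rho_2\ge\ell_0/2$.

\proofstep{2. A slowly varying envelope}
The set $Z=\{\hat R=R\}$ is closed and contains all large $|z|$. We call the components of its complement \emph{gaps}. The maximum defining $\hat R(z)$ is attained at a point of $Z$. On a gap $(z_0,z_1)$, with $R_i=R(z_i)$, we therefore have
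\begin{equation}\label{eq:gap}
\hat R=\max\big(R_0-(z-z_0),\,R_1-(z_1-z)\big),\qquad0\le\min_{[z_0,z_1]}\hat R=\tfrac12\big(R_0+R_1-(z_1-z_0)\big).
\end{equation}
Let $\bar R$ be equal to $R$ on $Z$ and interpolate it affinely across each gap. Then $\bar R$ is Lipschitz with compact support, and $\bar R\ge\hat R\ge R$.

Consider a gap with $\varrho=\max(R_0,R_1)\ge\ell_0/2$. Its length is at most $2\varrho$, so the integral of $M$ over it is at most $C(\varrho\E)^{1/2}\le C\eps^2\varrho$. Starting from the endpoint where $R=\varrho$, \eqref{eq:M} gives $\phi(\varrho,z)=(1+O(\eps^2))\varrho^2$ throughout the gap. Lemma~\ref{lem:radial}, applied at the other endpoint, then shows that $R_0$ and $R_1$ both equal $(1+O(\eps^2))\varrho$. Applying that lemma again, on the gaps and on $Z$, we find
\begin{equation}\label{eq:phi}
|\phi(\rho,z)-\bar R(z)^2|\le C\eps^2\max(\rho,\bar R(z))^2\qquad\text{if }\bar R(z)\ge\ell_0/2\text{ and }\rho\ge\hat R(z).
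\end{equation}

Now let $[z_0,z_1]$ be any interval with $\bar R\ge\ell_0/2$ at both ends, and let $\varrho$ be the maximum of $\bar R$ on it. We use \eqref{eq:phi} at the two ends and \eqref{eq:M} along $\rho=\varrho$. This gives
\begin{equation}\label{eq:osc}
|\bar R(z_1)^2-\bar R(z_0)^2|\le2\varrho\int_{z_0}^{z_1}M+C\eps^2\varrho^2 .
\end{equation}

\proofstep{3. Area of the envelope}
We claim that
\begin{equation}\label{eq:area}
2\pi\int_{\{\bar R\ge\ell_0\}}\bar R\,dz\le(1+C\eps)A.
\end{equation}
Working from left to right, cover $\{\bar R\ge\ell_0\}$ by finitely many disjoint intervals $I=[z_*,z_*+\ell/\eps)$, where $\ell=\bar R(z_*)\ge\ell_0$. By \eqref{eq:small} and \eqref{eq:M}, $\int_IM\le C\eps^2\ell$. We apply \eqref{eq:osc} for as long as $\bar R$ stays in $[\ell/2,2\ell]$. By continuity,
\begin{equation}\label{eq:flat}
|\bar R-\ell|\le C\eps^2\ell\quad\text{on }I.
\end{equation}
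By Step 2, every gap meeting $I$ has length at most $3\ell$.

We next show that $I$ contains at most one gap longer than $\eps\ell$. If there were two, \eqref{eq:gap} would give points $z'<z''$, one in each, where $\hat R<(1-\eps/3)\ell$. Between them lies a point of $Z$, and hence a point of $\gamma$ with $\rho\ge(1-C\eps^2)\ell$. Follow $\gamma$ from this point to the axis. The arc cannot leave the strip $z'<z<z''$ while $\rho\ge(1-\eps/3)\ell$. Thus, for every
\[
\rho\in[(1-\eps/3)\ell,\ (1-\eps/6)\ell],
\]
there is $z\in I$ with $\phi(\rho,z)=\rho^2\le(1-\eps/6)\ell^2$. On the other hand, $\phi(\rho,z')\ge(1-C\eps^2)\ell^2$ by \eqref{eq:phi}. The Cauchy--Schwarz inequality gives $\int_I(\partial_z\phi)^2dz\ge c\eps^3\ell^3$ for these $\rho$. Then \eqref{eq:hoop} yields $\E\ge c\eps^4\ell$, which contradicts \eqref{eq:small}.

Let $t=\eps\ell$, and let $Z_I$ be the set of points of $Z\cap I$ at distance at least $t$ from the ends of $I$. By the above, the open $t$-neighborhood of $Z_I$ has measure at least $|I|-C\ell=(1-C\eps)|I|$. Mark the points $(R(z),z)$ with $z\in Z_I$. Let $\gamma_I$ be the part of $\gamma$ at arclength distance less than $t$ from a marked point. On $\gamma_I$ we have $z\in I$ and $\rho\ge(1-2\eps)\ell$.

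If a component of $\gamma_I$ has length $l$, the heights of its marked points lie in an interval of length $l-2t$. Their $t$-neighborhood thus has measure at most $l$. Summing over components shows that $\gamma_I$ has length at least $(1-C\eps)|I|$. By \eqref{eq:flat}, the part of $\Gamma$ with $z\in I$ has area at least $(1-C\eps)2\pi\int_I\bar R$. Summing over $I$ proves \eqref{eq:area}.

\proofstep{4. Lower bound}
Consider the levels $(1+\eps)^k\ell_0$, $k\ge0$. Let $z_0$ be the first point where $\bar R=\ell_0$. It exists because $\max R\ge2V/A$. Let $z_{i+1}$ be the first point after $z_i$ where $\bar R$ reaches a level other than $\bar R(z_i)$. This sequence is finite and ends at the level $\ell_0$. Let $H$ interpolate $\bar R$ affinely between the points $z_i$, and let $H=\ell_0$ elsewhere. Then $H$ and $\max(\bar R,\ell_0)$ differ everywhere by a factor of at most $(1+\eps)^2$.

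Apply \eqref{eq:osc} on $[z_i,z_{i+1}]$. There $\varrho\le(1+\eps)\bar R(z_i)$, and the increment $\Delta_i=|H(z_{i+1})-H(z_i)|$ is at least $\eps\varrho/2$. The error term can therefore be absorbed, which leaves
\[
\Delta_i\le(1+C\eps)\int_{z_i}^{z_{i+1}}M .
\]
By the Cauchy--Schwarz inequality, $\int H'^2\le(1+C\eps)\int M^2$.

Define $f=((1+\eps)^{-2}H-\ell_0)_+$. It satisfies
\[
(1+\eps)^{-4}R-\ell_0\le f\le(\bar R-\ell_0)_+ .
\]
The left inequality implies $R^2\le(1+C\eps)f^2+C\ell_0R$. Since $\ell_0\int R\le\eps V$, we obtain
\begin{equation}\label{eq:incl}
|\OS\setminus\{\rho<f(z)\}|\le C\eps\Big(V+\int f^2\Big).
\end{equation}
Together with \eqref{eq:M} and \eqref{eq:area}, this gives
\begin{equation}\label{eq:three}
4\pi\int f'^2\le(1+C\eps)\E,\qquad2\pi\int f\le(1+C\eps)A,\qquad\pi\int f^2\ge(1-C\eps)V.
\end{equation}
Inserting these bounds in \eqref{eq:Nash} yields $\E\ge(1-C\eps)C_*V^3/A^4$. The lower bound in (a) follows from \eqref{eq:const} and Lemma~\ref{lem:PS}(a,b).

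\proofstep{5. Upper bound}
For large $L$, consider the spindle $\rho<R(z)=f_*(z/L)$. It has $V=3\pi^2L$ and $A=4\pi^2L(1+O(L^{-2}))$. Outside it, take the swirl-free field $u$ with stream function $\phi=R(z)^2\chi(\rho/L)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Since $\phi=\rho^2$ on the surface, $e_z+u$ is tangent to it.

For $\rho<L$ we have $u_\rho=RR'/\rho$ and $u_z=0$, so that
\[
|D[u]|^2=2(RR')^2\rho^{-4}+\tfrac12\big((RR')'\big)^2\rho^{-2},\qquad|(RR')'|\le CRL^{-2}.
\]
For $\rho>L$ we have $|\nabla u|\le CL^{-3}$, and $u$ vanishes outside a set of volume $O(L^3)$. Hence
\[
a(u,u)=4\pi\int R'^2+O(L^{-3}\log L)=(1+o(1))\frac{4\pi^2}L=(1+o(1))\,C_*\frac{V^3}{A^4}.
\]

It remains to remove the cusps. Write $e_z+u=\operatorname{curl}\Psi$, where $\Psi$ is azimuthal with component $(\rho^2-\phi)/(2\rho)$. In the fluid near the tips, $|\Psi|\le\rho/2$ and $|\nabla\Psi|\le C$. Multiply $\Psi$ by an axisymmetric cutoff that vanishes within distance $t$ of the tips and equals $1$ beyond distance $2t$. Tangency is preserved. In the two balls of radius $2t$, the new velocity gradient is bounded by $|\nabla u|+C/t$. The change in dissipation thus tends to zero with $t$.

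Inside the balls of radius $t$, where now $e_z+u=0$, we are free to round off the tips and add axisymmetric wrinkles. Given a small $\nu$, choose $L$ so that the spindle has reduced volume $(1+\nu)\nu$. Take $t$ small, and use the wrinkles to bring the reduced volume to exactly $\nu$. The resulting body has $\FP\le(1+o(1))6\pi rK\nu^{8/3}$. Since $\FP/F_0\to0$, Lemma~\ref{lem:PS}(c) gives the upper bound in (a).

\proofstep{6. Limit shape}
For a sequence as in (b), choose fields $u$ as above with $\E=(1+o(1))C_*V^3/A^4$. Let $f_n$ be the profiles of Step 4, in the units specified in (b). By \eqref{eq:three} and \eqref{eq:Nash},
\[
\int f_n'^2\to\pi,\qquad\int f_n\to2\pi,\qquad\int f_n^2\to3\pi.
\]
Translate so that $f_n$ is maximal at $0$. Then $\liminf f_n(0)\ge3/2$. Any subsequence has a further subsequence that converges weakly in $H^1$ and locally uniformly to some $f\ne0$.

Set $\alpha=\int f'^2/\pi$ and $\beta=\int f/(2\pi)$, both in $(0,1]$. Each of the three integrals splits, in the limit, into the contributions of $f$ and $f_n-f$, by weak convergence and the Brezis--Lieb lemma \cite{BrezisLieb}. Applying \eqref{eq:Nash} to both functions gives
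\[
1\le\alpha^{1/3}\beta^{4/3}+(1-\alpha)^{1/3}(1-\beta)^{4/3}.
\]
This forces $\beta=1$ and then $\alpha=1$. Hence $f_n\to f$ in $L^2$, and $f$ gives equality in \eqref{eq:Nash}. It has the same three integrals as $f_*$ and is maximal at $0$, so $f=f_*$.

By \eqref{eq:incl}, the rescaled bodies are contained in $\{\rho<f_*\}$ up to a set of vanishing volume. They have the same volume $3\pi^2$ as this spindle, which proves (b).\qed

\section{Discussion}\label{sc:discussion}

The two exponents reflect different mechanisms. An axisymmetric flow must stretch the circles around the axis as it passes the body. By \eqref{eq:M}, this produces dissipation close to the surface, which can only be reduced by tapering the body slowly. Without axisymmetry, sliding along walls can replace this strain. What remains is the cost \eqref{eq:section} of emitting the displaced flux from a region of volume $O(A^{3/2})$.

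The limit spindle is not convex and ends in cusps. This is consistent with the pointed shapes computed in \cite{Liu}. Theorem~\ref{thm:axi}(b) also shows that prolate spheroids are not asymptotically optimal, even among axisymmetric bodies.

The asymptotic law is close to the numerical optima well outside the slender regime. The proof of Theorem~\ref{thm:axi} bounds the quantity $\FP/(6\pi\mu r)$, which equals $\Jd/(1+\JE)$ for the optimal slip \cite{Nasouri}. For the most efficient shapes in \cite[Table~2]{Liu}, the values are as follows.
\begin{center}
\begin{tabular}{lccccc}\hline
$\nu$&0.599&0.700&0.800&0.899&1\\\hline
$\Jd/(1+\JE)$, from \cite{Liu}&0.157&0.231&0.323&0.440&0.667\\
$K\nu^{8/3}$&0.148&0.223&0.318&0.435&0.578\\\hline
\end{tabular}
\end{center}
This suggests that $\FP\ge C_*\mu V^3/A^4$ may hold for every axisymmetric body. We have proved it only up to the factor $1-C\nu^{1/3}$.

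\section{Conclusions}\label{sc:conclusions}

At fixed volume and speed, the least power of a translating slip-driven swimmer is of order $\nu^{11/3}$. Among axisymmetric bodies of spherical topology it is of order $\nu^{8/3}$, with an explicit constant and a unique limit shape. For small reduced volumes, an axisymmetric search therefore misses the optimum by an unbounded factor.

We have not determined the best constant in Theorem~\ref{thm:lower}, the reduced volume at which symmetry first breaks, or whether the infima are attained. The proof of Theorem~\ref{thm:lower} uses the constant speed of the undisturbed flow in the body frame, so it does not cover the rotating swimmers of \cite{Das,Bonnet}. Finally, as in \cite{Guo,Liu}, only dissipation in the fluid is counted. An internal cost of actuation or a minimal wall thickness would leave our lower bounds valid, but could change which shapes are best.

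\appendix
\section{Auxiliary proofs}\label{apd}

\proofstep{Proof of Lemma~\ref{lem:thick}}
The parameters $N$ and $\delta$ are fixed. The constants in the error terms of (i)--(iii) may depend on them and on the preceding steps.

For a smooth map $\Theta$, let $\Theta^*v=\operatorname{adj}(\nabla\Theta)\,v\circ\Theta$ be the Piola transform, that is, the pullback of the flux $2$-form of $v$. It preserves the condition $\dv v=0$. If $\Theta$ maps one surface into another to which $v$ is tangent, then $\Theta^*v$ is tangent to the first surface. Neither fact requires $\Theta$ to be invertible.

We first straighten the walls. Let $\tilde\lambda$ be smooth, odd, nondecreasing on $[0,\delta]$, and equal to $\lambda(\cdot-\delta)$ on $[\delta,\infty)$. Define $\zeta$ by $x=\zeta+s(z)\tilde\lambda(\zeta)$. Then $(\zeta,y/T,z)$ are smooth global coordinates that respect both reflections. We transfer $v$ to these coordinates by the Piola transform.

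In the new coordinates, $\Sigma$ is a finite union of bounded faces of a rectangular grid. We include the mirror planes among the planes of the grid. The field is smooth on each closed cell, continuous across the faces not in $\Sigma$, and tangent to those in $\Sigma$. We make three modifications, symmetrically, each with a new small parameter $t$. They take place in a bounded set and are small in $H^1$ on the fluid part of each cell. They therefore change \eqref{eq:thin} by as little as we wish. Let $\chi=1-\sigma(2\,\cdot-1)$, so that $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$.

(i) \emph{Vertices.} Near each vertex $p$ of $\Sigma$, replace $v$ by $\Theta^*v$, where
\[
\Theta(q)=p+\chi(|q-p|/t)(q-p).
\]
This map sends each closed cell and each face into itself. It satisfies $|\nabla\Theta|\le C$ and $|\nabla^2\Theta|\le C/t$. The change is $O(t^{1/2})$ in $H^1$, and the new field vanishes near the vertices.

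(ii) \emph{Edges.} Along each edge of $\Sigma$, with transverse coordinate $q'\in\R^2$, use
\[
\Theta(q',q_3)=\Big(\chi\Big(2-\frac{\log|q'|}{\log t}\Big)q',\ q_3\Big).
\]
We apply it only between the two ends of the edge. This creates no discontinuity, since the field already vanishes near them. The map again preserves cells and faces. It is the identity for $|q'|\ge t$ and has rank one for $|q'|\le t^2$. In between, $|\nabla\Theta|\le C$ and $|\nabla^2\Theta|\le C/(|q'||\log t|)$. The change is $O(|\log t|^{-1/2})$ in $H^1$. The new field vanishes within some distance $d>0$ of all edges of $\Sigma$. We take $d$ small compared with the grid spacings.

(iii) \emph{Faces.} Write a face of $\Sigma$ as $F\times\{0\}$, and let $F_\tau$ be the part of $F$ at distance more than $\tau$ from $\partial F$. Fix a cutoff $\beta$ that equals $1$ near $0$ and is supported in $(-d/4,d/4)$. Over $F$, set the field to zero for $|q_3|<t$. For $\pm q_3\ge t$, pull it back by
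\[
\Theta(q',q_3)=\big(q',\ q_3\mp t\beta(q_3)\big).
\]
The field changes only in $F_{d/2}\times(-d/4,d/4)$, and these sets are disjoint for distinct faces. Outside the slab $|q_3|<t$, the change is $O(t)$ in $H^1$. Choose a smooth convex plate that contains $F_{d/2}\times(-t,t)$, is contained in $F_{d/4}\times(-t,t)$, and has a rim of area $O(t)$. The field is tangent to the flat sides of the plate and vanishes on its rim.

The plates have disjoint closures and avoid the edges and the mirror planes. Outside them, the field is locally Lipschitz and divergence-free. In the original coordinates, their total area is at most $2|\Sigma|+1$ for small $t$.

All the maps $\Theta$ preserve cells and are uniformly close to the identity. The field therefore still vanishes in $\{|x|<0.4,\ |y|<h(0),\ |z|<0.4N^2\}$. Inside this box, away from the plates, place a smooth convex mirror-symmetric core of volume at least $N^2$. Its area is $O(N^2)$.

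The edges of $\Sigma$ in the quadrant $x,y\ge0$ form a connected set. This set contains $(0,h(0),0)$, which is joined to the core by a segment of the $y$-axis. The rim of each plate is joined to the edges within its own face. The field vanishes near all these curves. In the open quadrant, there is thus a connected open set of fluid, on which the field vanishes, that touches the core and every plate of that quadrant.

Within this set, join each plate to the core by one thin tube. Take the tubes disjoint and of total area at most $1$, smooth the junctions, and reflect. The result consists of balls joined along a tree, so it is diffeomorphic to a ball. It has $V\ge N^2$ and $A\le CN^2$. The modified field minus $e_z$ is the required $u$.\qed

\proofstep{Proof of Lemma~\ref{lem:radial}}
We work in the meridian half-plane. Let $q=(\rho,z)$ with $\rho>\hat R(z)$. The sector $W_q=\{(\rho',z'):\rho'\ge\rho+|z'-z|\}$ lies in the fluid. For each unit direction $\tau$ of this sector,
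\[
u(q)\cdot\tau=-\int_0^\infty\tau\cdot D[u](q+t\tau)\tau\,dt .
\]
Taking absolute values and integrating over $\tau$ gives
\[
|u_z(q)|\le C\int_{W_q}\frac{|D[u](q')|}{|q-q'|}\,dq'.
\]
Since $\rho\le\rho'$ on $W_q$, it follows that
\[
|\phi(\rho_2,z)-\phi(\rho_1,z)|\le C\int|D[u](q')|\,k(q')\,dq',\qquad k(q')=\min(\rho',\rho_2)\int_0^{\rho_2}\frac{d\rho}{|(\rho,z)-q'|}.
\]
By the Cauchy--Schwarz inequality, it suffices to show that $\int k^2/\rho'\,dq'\le C\rho_2^3$. By scaling and translation we may take $\rho_2=1$ and $z=0$. For $|q'|\le2$, the integrand is at most $C\rho'(1+|\log\rho'|)^2$, which is bounded. For $|q'|>2$, it is at most $C\min(\rho',1/\rho')|q'|^{-2}$. Integrating this in $z'$ gives $C\min(1,\rho'^{-2})$, which is integrable in $\rho'$.\qed

\end{document}
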